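# A SHORT PROOF OF THE LAW OF LARGE NUMBERS FOR SOME ADAPTIVE MCMC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong law of large numbers of Andrieu and Moulines for adaptive Markov chain Monte Carlo (MCMC) with reinitializations. The kernels share an invariant distribution. Uniformly on compact parameter sets, they satisfy a one-step minorization and a geometric drift condition with drift function $V$, and they are Lipschitz in the parameter in total variation. The update function is $O(V^\beta)$ with $\beta<1$, and the stepsizes tend to zero. Then the averages of any function that is $O(V^\alpha)$ with $\alpha<1$ converge almost surely on the event of finitely many reinitializations. The proof uses no convergence theorem for the fixed kernels and does not solve Poisson's equation. We also recover the central limit theorem, for $\alpha<\min(1/2,1-\beta)$, when the kernels are Lipschitz in weighted norms, the stepsizes are $o(k^{-1/2})$ and the parameter converges within the parameter space.

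**1. Introduction.** An MCMC method estimates the mean $\pi(f)$ of a function $f$ under a distribution $\pi$ by the average

$$S_n(f)=\frac1n\sum_{k=1}^n f(X_k).$$

There is usually a family $\{P_\theta,\theta\in\Theta\}$ of $\pi$-invariant kernels to choose from. An adaptive algorithm, such as that of Haario, Saksman and Tamminen [9], makes the choice during the run:

$$X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad \theta_{k+1}=\theta_k+\gamma_{k+1}H(\theta_k,X_{k+1}).$$

The feedback can destroy consistency, as an example of Andrieu and Moulines [1] shows. On $\{1,2\}$, let $P_\theta$ switch states with probability $\theta$, so that $\pi$ is uniform. With $\gamma_k=1$ and $H(\theta,x)=t(x)-\theta$ we get $\theta_k=t(X_k)$, and the occupation frequencies converge to a vector proportional to $(t(2),t(1))$.

The main result of [1], Theorem 8 there, is that $S_n(f)\to\pi(f)$ almost surely when the stepsizes decrease suitably and the algorithm is reinitialized only finitely often. Theorem 9 there is the corresponding central limit theorem. We prove both, under the drift, minorization, continuity and growth conditions (A1)–(A3) of Section 3.1, in which $V$ is the drift function and $H=O(V^\beta)$.

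1. If $\gamma_k\to0$ and $f=O(V^\alpha)$ with $\alpha<1$, then $S_n(f)\to\pi(f)$ almost surely on the event of finitely many reinitializations (Theorem 5).
2. If moreover the continuity condition holds in weighted norms, $\gamma_k=o(k^{-1/2})$, $\alpha<\min(1/2,1-\beta)$ and $\theta_k$ converges almost surely in $\Theta$, then $\sqrt n\,(S_n(f)-\pi(f))$ converges in law to a mixture of Gaussian distributions (Theorem 7).

These hypotheses follow from those of [1]; see Remarks 2 and 3. We do not revisit the stability criteria, explicit bounds or applications in that paper.

The established proof of the strong law has three stages. One invokes a theorem giving geometric convergence of $P_\theta^n$ to $\pi$, uniformly in $\theta$ [3, 15]. One then constructs solutions of Poisson's equation and proves that they are Lipschitz in $\theta$ in a weighted norm. Finally, one estimates the terms of a martingale decomposition. Saksman and Vihola [18] and Fort, Moulines and Priouret [7] extend this scheme. The simplest account we know is that of Laitinen and Vihola [14], whose detailed proofs treat bounded functions and assume a uniform geometric rate. Hairer and Mattingly [10] have a short proof of such a rate, but it needs a minorization on a large sublevel set of $V$, which (A1) does not directly provide.

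Two other methods avoid Poisson's equation. Roberts and Rosenthal [17] obtain a weak law for bounded functions by coupling. Atchadé and Fort [2] obtain a strong law, with no rate of adaptation, from a resolvent of the adaptive process; so the absence of a rate in Theorem 5 is not in itself new. Both methods still require control of the convergence of $P_\theta^n$ to $\pi$.

Our proof of the strong law dispenses with the first two stages. It rests on two observations.

- If $h(\theta,x)$ is *bounded* and Lipschitz in $\theta$, then $h-P_\theta h$ averages to zero along the trajectory.
- Every centered $f=O(V^\alpha)$ is approximated by such differences. One takes for $h$ a *finite* sum of iterates of the kernel that remains when the minorizing measure is subtracted from $P_\theta$.

The only limit theorem used is the strong law for martingale differences, which is proved in the Appendix.

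The ingredients have a history. Proving a strong law through the asymptotic invariance of empirical measures goes back to Breiman [5], and Borkar [4] uses invariance of occupation measures in stochastic approximation. The decomposition (10) below is that of [1], applied to an arbitrary function. The residual kernel and formula (5) belong to Nummelin's theory [16]. Its contraction in a weighted norm is the basis of Kartashov's perturbation theory [13]; see also Hervé and Ledoux [12] and, for Poisson's equation, Glynn, Lin and Liu [8]. Regeneration has been applied to increasingly rare adaptation in [6]. What we contribute is the way these ideas are combined.

Section 2 defines the algorithm, Section 3 proves the strong law and Section 4 the central limit theorem.

**2. The algorithm and notation.** Let $\mathsf X$ be a measurable space and $\Theta\subset\mathbb R^d$ an open set. We are given Markov kernels $P_\theta$ on $\mathsf X$, an update function $H:\Theta\times\mathsf X\to\mathbb R^d$ and positive stepsizes $\{\gamma_k,k\ge0\}$. All functions and kernels are jointly measurable in $(\theta,x)$. Let $\{\mathcal K_q,q\ge0\}$ be compact sets with union $\Theta$ and $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$. Let $\mathsf K\subset\mathsf X$, let $\theta_c\notin\Theta$ be a cemetery point, and let $\Pi$ be a measurable map from $\mathsf X\times(\Theta\cup\{\theta_c\})$ to $\mathsf K\times\mathcal K_0$.

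The algorithm of [1] starts from any $(X_0,\theta_0)$, with counters $\kappa_0=\nu_0=0$, and repeats two steps.

1. Put $(x,\theta)=\Pi(X_k,\theta_k)$ if $\nu_k=0$, and $(x,\theta)=(X_k,\theta_k)$ otherwise. Draw $X_{k+1}\sim P_\theta(x,\cdot)$ and set $\theta_{k+1}=\theta+\gamma_{\kappa_k+\nu_k}H(\theta,X_{k+1})$, replaced by $\theta_c$ if it falls outside $\Theta$.
2. If $\theta_{k+1}\in\mathcal K_{\kappa_k}$, set $(\kappa_{k+1},\nu_{k+1})=(\kappa_k,\nu_k+1)$. Otherwise set $(\kappa_{k+1},\nu_{k+1})=(\kappa_k+1,0)$.

Thus $\kappa_k$ counts the reinitializations. We write $\{\mathcal G_k\}$ for the natural filtration.

Throughout the proofs we fix an integer $q$ and put

$$\mathcal K=\mathcal K_q,\qquad \Omega_q=\Big\{\sup_k\kappa_k\le q\Big\},\qquad I_k=\mathbb 1\{\kappa_k\le q,\ \nu_k\ge1\}.$$

When $I_k=1$, we have $\theta_k\in\mathcal K$, and the law of $X_{k+1}$ given $\mathcal G_k$ is $P_{\theta_k}(X_k,\cdot)$. Outside $\Omega_q$, $I_k=0$ for all large $k$. On $\Omega_q$ there is a last reinitialization, so there is a random integer $T$ such that

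$$I_k=1\quad\text{and}\quad\theta_{k+1}=\theta_k+\gamma_{k-T}H(\theta_k,X_{k+1})\qquad\text{for all large }k.\tag{1}$$

For a function $h$ on $\mathcal K\times\mathsf X$, write $h_\theta=h(\theta,\cdot)$ and $Ph(\theta,x)=P_\theta h_\theta(x)$, and set

$$\mu_n(h)=\frac1n\sum_{k=1}^n I_k\,h(\theta_k,X_k),\qquad D_k(h)=I_k\big[h(\theta_k,X_{k+1})-Ph(\theta_k,X_k)\big].$$

Terms with $I_k=0$ are read as zero. A function of $x$ alone is also regarded as a function of $(\theta,x)$. We denote by $\mathcal H$ the space of bounded $h$ that are Lipschitz in $\theta$, uniformly in $x$. For $U\ge1$, let $\|f\|_U=\sup|f|/U$ and $\mathcal L_U=\{f:\|f\|_U<\infty\}$. The letter $c$ denotes a finite constant that may change from line to line.

**3. Law of large numbers.**

3.1. *Assumptions.* The sets, measures and constants below may depend on the compact set $\mathcal K\subset\Theta$, but $\pi$, $V$ and $\beta$ may not.

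**(A1)** There is a probability measure $\pi$ with $\pi P_\theta=\pi$ for all $\theta$. There is a function $V:\mathsf X\to[1,\infty)$, bounded on $\mathsf K$, with the following property. For each compact $\mathcal K$ there are a measurable set $\mathsf C$, a probability measure $\varphi$ and constants $\epsilon>0$, $\lambda\in(0,1)$ and $b\in(0,\infty)$ such that

$$P_\theta(x,\cdot)\ge\epsilon\,\mathbb 1_{\mathsf C}(x)\,\varphi,\qquad P_\theta V\le\lambda V+b\,\mathbb 1_{\mathsf C},\qquad\theta\in\mathcal K.$$

**(A2)** For each compact $\mathcal K$ there is a $c$ such that $\|P_\theta f-P_{\theta'}f\|_\infty\le c\,\|f\|_\infty|\theta-\theta'|$ for all bounded $f$ and all $\theta,\theta'\in\mathcal K$.

**(A3)** There is a $\beta\in[0,1)$ such that, for each compact $\mathcal K$, $\sup_{\theta\in\mathcal K}|H(\theta,x)|\le c\,V^\beta(x)$.

REMARK 1. Unlike [1], we do not assume $\varphi(\mathsf C)>0$, so $P_\theta^n$ need not converge. For instance, the deterministic flip on $\{1,2\}$ satisfies (A1) with $\mathsf C=\{1\}$, $\varphi=\delta_2$ and $V(x)=x$.

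3.2. *Approximation by differences.* This subsection concerns the kernels only. For $\theta\in\mathcal K$, define the sub-Markov kernel $Q_\theta$ and the weight $W$ by

$$Q_\theta(x,\cdot)=P_\theta(x,\cdot)-\epsilon\,\mathbb 1_{\mathsf C}(x)\,\varphi,\qquad W=V+b/\epsilon,$$

and write $Qh(\theta,x)=Q_\theta h_\theta(x)$. The subtracted term does not depend on $\theta$, so

$$Q_\theta-Q_{\theta'}=P_\theta-P_{\theta'}.\tag{2}$$

LEMMA 1. *Assume* (A1). *Then $\pi(\mathsf C)>0$ and $\pi(V)<\infty$, and there is a $\rho<1$ such that, for all $\theta\in\mathcal K$ and $m\ge0$,*

$$Q_\theta W\le\rho W,\tag{3}$$

$$Q_\theta^m1\le\min(1,\rho^mW),\tag{4}$$

$$\pi=\epsilon\,\pi(\mathsf C)\sum_{j\ge0}\varphi Q_\theta^j.\tag{5}$$

PROOF. Since $Q_\theta1=1-\epsilon\mathbb 1_{\mathsf C}$ and $V\ge1$,

$$Q_\theta W\le\lambda V+b\,\mathbb 1_{\mathsf C}+\frac b\epsilon(1-\epsilon\mathbb 1_{\mathsf C})=\lambda V+\frac b\epsilon\le\rho W,\qquad\rho=\frac{\lambda+b/\epsilon}{1+b/\epsilon}.$$

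This gives (3), and (4) follows because $1\le W$. Invariance reads $\pi=\pi Q_\theta+\epsilon\pi(\mathsf C)\varphi$. Iterate this identity $m$ times. The remainder $\pi Q_\theta^m$ has mass tending to zero, by (4) and dominated convergence, which proves (5).

Formula (5) forces $\pi(\mathsf C)>0$. For any $x\in\mathsf C$ we have $\epsilon\varphi(V)\le P_\theta V(x)<\infty$. Hence (3) and (5) give $\pi(W)\le\epsilon\varphi(W)/(1-\rho)<\infty$. $\square$

PROPOSITION 2. *Assume* (A1) *and* (A2). *Let $0\le\alpha<r<1$, and let $f\in\mathcal L_{V^\alpha}$ satisfy $\pi(f)=0$. For every $\delta>0$ there is an $h\in\mathcal H$ such that*

$$|f-(h-Ph)|\le\delta\,V^r\qquad\text{on }\mathcal K\times\mathsf X.$$

PROOF. We may suppose that $|f|\le V^\alpha$. For an integer $m\ge1$, put

$$f_m=f\,\mathbb 1\{V\le m\},\qquad h=\sum_{j=0}^{m-1}Q^jf_m,\qquad e=f-f_m+Q^mf_m.$$

By (2) and (A2), $Q$ maps $\mathcal H$ into itself, so $h\in\mathcal H$. By (4), $Q_\theta^m1\le(\rho^mW)^r$, and therefore

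$$|e|\le m^{\alpha-r}V^r+m(\rho^mW)^r\le\delta_mV^r,$$

where the constants $\delta_m$ tend to zero. Since $h-Qh=f_m-Q^mf_m$,

$$f-(h_\theta-P_\theta h_\theta)=e_\theta+\epsilon\,\varphi(h_\theta)\,\mathbb 1_{\mathsf C}.\tag{6}$$

The left side has mean zero under $\pi$, so $\epsilon\varphi(h_\theta)=-\pi(e_\theta)/\pi(\mathsf C)$. The right side of (6) is therefore at most $\delta_m\{1+\pi(V)/\pi(\mathsf C)\}V^r$ in absolute value. Take $m$ large. $\square$

3.3. *Averages along the trajectory.* We first record a moment bound and its standard consequence.

LEMMA 3. *Assume* (A1). *Then*

$$\sup_k\mathbb E[I_kV(X_{k+1})]<\infty.\tag{7}$$

*If $|h|\le cV^r$ for some $r\in(0,1)$, then $n^{-1}\sum_{k=1}^nD_k(h)\to0$ almost surely.*

PROOF. On $\{\kappa_k\le q\}$, the variable $X_{k+1}$ is drawn with a parameter in $\mathcal K$, either from $X_k$ or from a point of $\mathsf K$. Put $b'=b+\sup_{\mathsf K}V$ and $u_k=\mathbb E[V(X_k)\mathbb 1\{\kappa_{k-1}\le q\}]$. As $\kappa_k$ is nondecreasing, the drift condition gives $u_1\le b'$ and $u_{k+1}\le\lambda u_k+b'$. This proves (7).

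The variables $\xi_k=I_kh(\theta_k,X_{k+1})$ are thus bounded in $L^{1/r}$, and $D_k(h)=\xi_k-\mathbb E[\xi_k\mid\mathcal G_k]$. The martingale strong law (Lemma 8 in the Appendix) applies. $\square$

PROPOSITION 4. *Assume* (A1). *For each $r\in(0,1)$, almost surely on $\Omega_q$,*

$$\limsup_{n}S_n(V^r)\le B_r:=\frac{b^r}{1-\lambda^r}.\tag{8}$$

*If also* (A3) *holds and $\gamma_k\to0$, then for each $h\in\mathcal H$, almost surely on $\Omega_q$,*

$$\mu_n(h-Ph)\to0.\tag{9}$$

PROOF. By Jensen's inequality, $P_\theta V^r\le\lambda^rV^r+b^r$ for $\theta\in\mathcal K$. Lemma 3 with $h=V^r$, together with (1), gives

$$\sum_{k=1}^nV^r(X_{k+1})\le\lambda^r\sum_{k=1}^nV^r(X_k)+nb^r+o(n).$$

The left side is at least $nS_n(V^r)-V^r(X_1)$, and (8) follows.

For all large $k$ we have, on $\Omega_q$,

$$\begin{aligned}(h-Ph)(\theta_k,X_k)=D_k(h)&+\big[h(\theta_k,X_k)-h(\theta_{k+1},X_{k+1})\big]\\&+\big[h(\theta_{k+1},X_{k+1})-h(\theta_k,X_{k+1})\big].\end{aligned}\tag{10}$$

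The first term averages to zero by Lemma 3. The second telescopes, and $h$ is bounded. By (1) and (A3), the third is at most $c\,\gamma_{k-T}V^\beta(X_{k+1})$ in absolute value. It averages to zero because $\gamma_{k-T}\to0$ and $S_n(V^\beta)$ is bounded, by (8). $\square$

The strong law follows from the two propositions.

THEOREM 5. *Assume* (A1)–(A3) *and $\gamma_k\to0$. Let $f\in\mathcal L_{V^\alpha}$ for some $\alpha\in[0,1)$. Then $f$ is $\pi$-integrable and*

$$S_n(f)\to\pi(f)\qquad\text{almost surely on }\Big\{\sup_k\kappa_k<\infty\Big\}.$$

PROOF. Integrability comes from Lemma 1, and we may suppose that $\pi(f)=0$. Fix $r\in(\alpha,1)$ and $\delta>0$, and take $h$ from Proposition 2. By (1) and Proposition 4, almost surely on $\Omega_q$,

$$\limsup_n|S_n(f)|\le\limsup_n|\mu_n(h-Ph)|+\delta\limsup_nS_n(V^r)\le\delta B_r.$$

Let $\delta\to0$ along a sequence, and take the union over $q$. $\square$

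REMARK 2. Theorem 5 contains Theorem 8 of [1]. Conditions (A1) and (A3) there imply ours, with $\beta\le1/2$, and our (A2) is the unweighted case of theirs. Their stepsizes are nonincreasing with $\sum_k\gamma_k/k<\infty$, and so tend to zero. They also require $\alpha<1-\beta$ and $\sup_k\kappa_k<\infty$ almost surely. The restriction $\alpha<1-\beta$ disappears here because (10) is applied only to bounded functions.

**4. Central limit theorem.** At the scale $\sqrt n$ we use an exact solution of Poisson's equation and follow the martingale argument of [1]. The solution comes from letting $m\to\infty$ in the construction of Proposition 2. We need the continuity condition of [1] in full.

**(A2′)** For each compact $\mathcal K$ and each $r\in[0,1]$ there is a $c$ such that $\|P_\theta f-P_{\theta'}f\|_{V^r}\le c\,\|f\|_{V^r}|\theta-\theta'|$ for all $f\in\mathcal L_{V^r}$ and all $\theta,\theta'\in\mathcal K$.

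PROPOSITION 6. *Assume* (A1) *and* (A2′). *Let $\alpha\in(0,1)$, and let $f\in\mathcal L_{V^\alpha}$ satisfy $\pi(f)=0$. For $\theta,\theta'\in\mathcal K$, the functions $g_\theta=\sum_{j\ge0}Q_\theta^jf$ satisfy*

$$g_\theta-P_\theta g_\theta=f,\qquad\|g_\theta\|_{V^\alpha}\le c,\qquad\|g_\theta-g_{\theta'}\|_{V^\alpha}\le c\,|\theta-\theta'|.$$

*Any other solution of the first equation in $\mathcal L_V$ differs from $g_\theta$ by a constant.*

PROOF. By (3) and Hölder's inequality, $Q_\theta W^\alpha\le\rho^\alpha W^\alpha$. The weights $V^\alpha$ and $W^\alpha$ give equivalent norms. Hence $(\mathrm{Id}-Q_\theta)^{-1}=\sum_jQ_\theta^j$ is bounded on $\mathcal L_{V^\alpha}$, uniformly in $\theta\in\mathcal K$. By (5), $\varphi(g_\theta)=0$, so $P_\theta g_\theta=Q_\theta g_\theta=g_\theta-f$. The Lipschitz bound follows from (A2′) and the following consequence of (2):

$$g_\theta-g_{\theta'}=(\mathrm{Id}-Q_\theta)^{-1}(P_\theta-P_{\theta'})g_{\theta'}.$$

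Finally, if $u\in\mathcal L_V$ and $P_\theta u=u$, then $u-\varphi(u)$ is fixed by $Q_\theta$, and so vanishes by (3). $\square$

For $f\in\mathcal L_{V^\alpha}$ with $\alpha<1/2$, let $g_\theta$ be the solution associated with $f-\pi(f)$, and put

$$v_\theta=P_\theta(g_\theta^2)-(P_\theta g_\theta)^2,\qquad\sigma^2(\theta,f)=\pi(v_\theta).\tag{11}$$

Adding a constant to $g_\theta$ does not change $v_\theta$. These definitions therefore do not depend on $q$, and they make sense for every $\theta\in\Theta$.

We use the martingale central limit theorem in its stable form ([11], Theorem 3.2 and Corollary 3.1). Let $D_k$ be square-integrable and $\mathcal G_{k+1}$-measurable, with $\mathbb E[D_k\mid\mathcal G_k]=0$. Suppose that, for a finite random variable $\eta^2$ and every $\delta>0$,

$$\frac1n\sum_{k=1}^n\mathbb E[D_k^2\mid\mathcal G_k]\to\eta^2,\qquad\frac1n\sum_{k=1}^n\mathbb E\big[D_k^2\,\mathbb 1\{|D_k|>\delta\sqrt n\}\mid\mathcal G_k\big]\to0$$

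in probability. Then, for every bounded random variable $Y$ and every real $t$,

$$\mathbb E\Big[Y\exp\Big(itn^{-1/2}\sum_{k=1}^nD_k\Big)\Big]\to\mathbb E\big[Ye^{-t^2\eta^2/2}\big].\tag{12}$$

THEOREM 7. *Assume* (A1), (A2′), (A3) *and $\gamma_k=o(k^{-1/2})$. Suppose that $\theta_k$ converges almost surely to a $\Theta$-valued random variable $\theta_\infty$. Let $f\in\mathcal L_{V^\alpha}$ with $0\le\alpha<\min(1/2,1-\beta)$, and write $\sigma=\sigma(\theta_\infty,f)$. Then $\sqrt n\,(S_n(f)-\pi(f))$ converges in distribution to the law with characteristic function $\mathbb E[e^{-t^2\sigma^2/2}]$. If $\sigma>0$ almost surely, then $\sqrt n\,(S_n(f)-\pi(f))/\sigma$ converges in distribution to $\mathcal N(0,1)$.*

PROOF. We may suppose that $\pi(f)=0$ and $\alpha>0$. The limit $\theta_\infty$ is interior to some $\mathcal K_j$, which then contains $\theta_k$ for all large $k$. Hence $\sup_k\kappa_k<\infty$ almost surely, and $\mathbb P(\Omega_q)\to1$ as $q\to\infty$. Fix $q$ and put $D_k=D_k(g)$.

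Apply (10) with $h=g$, so that its left side is $f(X_k)$. By (8) with $r\in(2\alpha,1)$, we have $V^r(X_n)=O(n)$, and hence $V^\alpha(X_n)=o(\sqrt n)$. The telescoping terms therefore sum to $o(\sqrt n)$. The last term of (10) is $o(k^{-1/2})V^{\alpha+\beta}(X_{k+1})$. Since $S_n(V^{\alpha+\beta})$ is bounded, summation by parts shows that these terms also sum to $o(\sqrt n)$. Thus

$$\sqrt n\,S_n(f)-n^{-1/2}\sum_{k=1}^nD_k\to0\qquad\text{almost surely on }\Omega_q.\tag{13}$$

By (7), the $D_k$ are bounded in $L^{1/\alpha}$. As $1/\alpha>2$, the Lindeberg condition holds. The average of their conditional variances is $\mu_n(v)$, which tends to zero outside $\Omega_q$.

To find its limit on $\Omega_q$, note that Proposition 6 and (A2′) give

$$\|v_\theta\|_{V^{2\alpha}}\le c,\qquad\|v_\theta-v_{\theta'}\|_{V^{2\alpha}}\le c\,|\theta-\theta'|,\qquad\theta,\theta'\in\mathcal K.$$

In particular, $\sigma^2(\cdot,f)$ is continuous on $\mathcal K$. Apply Theorem 5 to $v_\theta$ for each $\theta$ in a countable dense subset of $\mathcal K$. With (8), this shows that almost surely on $\Omega_q$, for all such $\theta$,

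$$\limsup_n|\mu_n(v)-\sigma^2(\theta,f)|\le c\,|\theta_\infty-\theta|.$$

Letting $\theta\to\theta_\infty$ gives $\mu_n(v)\to\sigma^2$ on $\Omega_q$. So (12) holds with $\eta^2=\sigma^2\mathbb 1_{\Omega_q}$.

Take $Y=e^{is\sigma}\mathbb 1_{\Omega_q}$ in (12), use (13), and let $q\to\infty$. For all real $s$ and $t$ we obtain

$$\mathbb E\big[e^{is\sigma+it\sqrt nS_n(f)}\big]\to\mathbb E\big[e^{is\sigma-t^2\sigma^2/2}\big].$$

Hence $(\sigma,\sqrt nS_n(f))$ converges in distribution to $(\sigma,\sigma N)$, where $N$ is standard normal and independent of $\sigma$. Both assertions follow. $\square$

REMARK 3. Theorem 7 contains Theorem 9 of [1]. That theorem assumes $\alpha<(1-\beta)/2$ and nonincreasing stepsizes with $\sum_kk^{-1/2}\gamma_k<\infty$. For such stepsizes, $\sqrt n\,\gamma_n\le2\sum_{k>n/2}k^{-1/2}\gamma_k\to0$.

The variance in [1] is expressed through $\hat f_\theta=\sum_{k\ge0}[P_\theta^kf-\pi(f)]$. When this series converges pointwise, it equals $g_\theta-\lim_nP_\theta^ng_\theta$. By the drift condition and dominated convergence, the limit lies in $\mathcal L_V$ and is fixed by $P_\theta$, so it is constant. Thus (11) equals $\pi[P_\theta(\hat f_\theta^2)-(P_\theta\hat f_\theta)^2]$, which is the variance obtained in the proof in [1]. The expression $\pi[(\hat f_\theta-P_\theta\hat f_\theta)^2]$ displayed in (38) there is a misprint for it.

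## APPENDIX: THE MARTINGALE STRONG LAW

The following is a special case of Chow's theorem ([11], Theorem 2.18). We include the usual proof.

LEMMA 8. *Let $\xi_k$ be $\mathcal G_{k+1}$-measurable, with $\sup_k\mathbb E|\xi_k|^p<\infty$ for some $p>1$. Then $n^{-1}\sum_{k=1}^n(\xi_k-\mathbb E[\xi_k\mid\mathcal G_k])\to0$ almost surely.*

PROOF. We may suppose that $p\le2$. Put $\xi_k'=\xi_k\mathbb 1\{|\xi_k|\le k\}$ and $\xi_k''=\xi_k-\xi_k'$. Then

$$k^{-2}\,\mathbb E[(\xi_k')^2]+k^{-1}\,\mathbb E|\xi_k''|\le k^{-p}\,\mathbb E|\xi_k|^p,$$

and the right side is summable. So $\sum_kk^{-1}(\xi_k'-\mathbb E[\xi_k'\mid\mathcal G_k])$ converges almost surely, its partial sums being an $L^2$-bounded martingale. The corresponding series for $\xi_k''$ converges absolutely almost surely. Add the two series and apply Kronecker's lemma. $\square$
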